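# Convergence of Plug-and-Play Algorithms with Residual-Compensated Adaptive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel denoiser such as nonlocal means (NLM) is a proximal operator in an inner product determined by its weights. Convergence theorems for plug-and-play (PnP) algorithms that use this fact require frozen weights, because each update changes both the regularizer and the inner product. We show that the weights can be updated indefinitely, with ordinary row normalization, after two modifications. The energy of the denoising residual is subtracted from each patch distance, and the resulting scores pass through a running average with nonvanishing gain.

For patch-averaged NLM with a positive definite window and a coercive, definable data-fidelity, we prove that the images, weights and objective values converge. The limit is a stationary point of an explicit objective. For PnP-ISTA, this holds for $\beta$-smooth data-fidelities and $\rho>\beta/2$, with an explicit gain. For PnP-ADMM, it holds for closed convex data-fidelities and every $\rho>0$, with a sufficiently small gain. For $\rho>\beta$, the ISTA result also covers discontinuous denoisers of BM3D type, with soft block matching over finite candidate lists.

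We also show that the compensation is forced. Among smooth, positive, symmetric rules that compute a weight from the input and output values at two pixels, only functions of the compensated distance can admit a locally Lipschitz regularizer for every positive definite window.

## I. Introduction

Plug-and-play reconstruction takes a proximal algorithm for minimizing $f+g$, where $f$ is the data-fidelity, and substitutes an image denoiser for the proximal operator of $g$ [2], [3]. A classical choice is a kernel denoiser $z\mapsto D^{-1}Kz$, where $K$ holds pixel affinities and the diagonal matrix $D$ holds its row sums. Nair, Gavaskar and Chaudhury [1] showed that for NLM this map is the proximal operator of

$$
g_K(x)=\tfrac12\,x^\top(DK^{-1}D-D)\,x \tag{1}
$$

in the inner product $x^\top Dy$. They deduced iterate and objective convergence of PnP-ISTA and PnP-ADMM when these are run in that inner product.

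### A. Motivation

Two restrictions are pointed out in [1]: the denoiser must be linear, and its weights must be frozen after finitely many iterations. Yet NLM [4] and BM3D [5] work well because they adapt to the image. With frozen weights, errors in an early guide image remain in the regularizer. With updated weights, the regularizer and the inner product both move, and it is unclear what could decrease along the iterations.

Our starting point is that (1) can be rewritten as

$$
g_K(x)=\max_z\ \tfrac14\sum_{j,l}K_{jl}\Big[(z_j-z_l)^2-(z_j-x_j)^2-(z_l-x_l)^2\Big]. \tag{2}
$$

The maximizer is the input $z$ that the denoiser maps to $x$. The marginal cost of a weight is therefore the usual squared distance *minus the energy of the residual $z-x$*. We compute the weights from this quantity.

### B. Prior work

Convergence with fixed weights was proved for symmetric filters in [3] and for row-normalized filters in [1], [6]. Later work gives linear rates [7] and trainable weights [8], again for a linear denoiser. Adaptive NLM can be expansive [9]. Convergence is obtained in [9] by increasing the penalty so that the denoiser approaches the identity.

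Nonlinear networks can be designed to be proximal maps in the fixed Euclidean inner product [10], [11]. Variable-metric splitting [12] allows a moving inner product, but keeps the regularizer fixed. Adaptive nonlocal weights with an entropy penalty appear in [13], [14], and we borrow that device. Their regularizers are linear in the weights, and the kernel filter is not their proximal operator.

Subtracting a constant noise energy from patch distances is standard in NLM [4], and averaging the weights over patches appears in [15]. The frame description of BM3D is from [16]. Proposition III.1 below, which concerns fixed weights, is essentially known [1], [17], [18]. Our proofs also use the Douglas–Rachford envelope [19] and the Kurdyka–Łojasiewicz method [20], [21].

### C. Contribution

The convergence results assume that $f$ is coercive and definable (Section II-A), and that the weights come from running averages of compensated scores.

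1. We prove that PnP-ISTA converges in iterates and objective for smooth $f$ while the weights and inner product keep adapting (Theorem III.3). The result covers row-normalized, patch-averaged NLM and group thresholding with soft matching. Each iteration uses one gradient and one filtering pass, with no line search or inner iteration.
2. For the same NLM denoiser and a sufficiently small constant gain, we prove the corresponding result for PnP-ADMM (Theorem III.4). It allows every penalty parameter and nonsmooth convex $f$.
3. We classify the smooth, positive, symmetric pixel-pair rules that satisfy the integrability condition required for an objective (Theorem III.6). They are exactly the functions of the compensated distance. In particular, no nonconstant rule of this kind that uses only the input, or only the output, qualifies.

To our knowledge, these are the first iterate and objective guarantees for PnP-ISTA and PnP-ADMM in which the denoiser-induced inner product is never frozen.

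### D. Organization

Section II defines the denoisers and algorithms. Section III states the results, and Section IV checks their hypotheses for standard imaging problems. We conclude in Section V. The proofs are in Section VI.

## II. Preliminaries

### A. Notations

Images are vectors in $\mathbb R^N$. Norms, inner products and gradients without a subscript are Euclidean. For $A\succeq0$, we write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=x^\top Ax$, and $A^\dagger$ is the pseudoinverse.

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz, and *coercive* if its sublevel sets are bounded. A point $x^*$ is *stationary* for $F$ if $F(x)\ge F(x^*)-o(\|x-x^*\|)$ as $x\to x^*$.

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [22]. This class contains all semialgebraic functions, $\exp$ and $\log$. It is closed under arithmetic, composition and partial minimization.

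### B. Basic Definitions

Our denoisers aggregate local estimates indexed by a finite set $\mathcal I$. Each $i\in\mathcal I$ has a diagonal matrix $E_i\succeq0$ marking its pixels, an energy $e_i(z)\ge0$, and an estimate $q_i(z)$ supported on those pixels. For positive weights $w$, the denoiser is

$$
T_w(z)=D_w^{-1}\sum_i w_i\,q_i(z),\qquad D_w=\sum_i w_iE_i .
$$

The weights are obtained from scores $s\in\mathbb R^{\mathcal I}$ as $w(s)=\nabla\Phi(s)$, where $\Phi$ is concave and increasing. We fix a bandwidth $\tau>0$ and consider two models.

**Definition II.1 (kernel model).** Let $P_j$ extract the $m$-pixel patch at pixel $j$, with periodic boundaries, so that $\sum_jP_j^\top P_j=mI$. Let the window $\Lambda\in\mathbb R^{N\times N}$ be symmetric, nonnegative and positive definite, with unit diagonal. Set $\mathcal I=\{(j,l):\Lambda_{jl}>0\}$ and

$$
E_{jl}=\frac{P_j^\top P_j+P_l^\top P_l}{2m},\qquad
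e_{jl}(z)=\frac{\|P_jz-P_lz\|^2}{4m},\qquad
q_{jl}(z)=\frac{(P_j^\top P_l+P_l^\top P_j)z}{2m}.
$$

Take $\Phi(s)=-\tau\sum_i\Lambda_i\exp(-s_i/\tau)$, so that $w_i=\Lambda_i\exp(-s_i/\tau)$.

In this model $T_w=W_w:=D_w^{-1}K_w$, where $K_w$ is symmetric and has row sums $D_w$. For symmetric $w$, the entry $(K_w)_{jl}$ is the average of $w_{j-t,\,l-t}$ over the patch offsets $t$. This is patch-averaged NLM, and $m=1$ gives the bilateral filter. The hat window of [1] is an admissible $\Lambda$, by the positive definiteness theorem there applied to a constant guide.

**Definition II.2 (group model).** Fix reference patches that cover the image. The $j$th reference patch has a finite list $\mathcal I_j$ of candidate groups of patches, each containing it. Let $\mathcal I$ be the disjoint union of these lists, and let $Q_i$ extract group $i$. For a finite, lower semicontinuous, definable penalty $\pi\ge0$, set

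$$
E_i=Q_i^\top Q_i,\qquad e_i(z)=\min_u\ \tfrac12\|u-Q_iz\|^2+\pi(u),\qquad q_i(z)=Q_i^\top u_i,
$$

where $u_i$ is any minimizer. For constants $c_j\ge1$, take

$$
\Phi(s)=-\tau\sum_jc_j\log\sum_{i\in\mathcal I_j}\exp(-s_i/\tau).
$$

The weights on $\mathcal I_j$ are then $c_j$ times a softmax, which is a soft form of block matching. If $\pi$ is a multiple of the number of nonzero coefficients in an orthonormal 3D transform, then $u_i$ is the collaborative hard thresholding of BM3D. Rank penalties give low-rank group denoisers.

**Definition II.3.** In either model, the *compensated scores* and the *regularizer* are

$$
\delta_i(x,z)=e_i(z)-\tfrac12\|z-x\|_{E_i}^2,\qquad G(x)=\sup_z\ \Phi\big(\delta(x,z)\big). \tag{3}
$$

The objective is $F=f+\rho G$.

In the kernel model,

$$
\delta_{jl}(x,z)=\frac1{4m}\Big(\|P_jz-P_lz\|^2-\|P_j(z-x)\|^2-\|P_l(z-x)\|^2\Big).
$$

The function $G$ involves neither $f$ nor a guide image. It is lower semicontinuous, and taking $z=x$ shows that $G\ge\Phi(0)$.

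The set $\mathcal S$ of *admissible scores* is the closed convex hull of the range of $\delta$ in the kernel model, and $\mathbb R^{\mathcal I}$ in the group model.

### C. Algorithms

Write $w_k=w(s_k)$ and $D_k=D_{w_k}$. Start from any $z_0\in\mathbb R^N$ and $s_0\in\mathcal S$, and put $x_0=T_{w_0}(z_0)$. For example, $s_0=\delta(\xi,\xi)$ gives the ordinary weights of a guide $\xi$.

Adaptive PnP-ISTA with gains $\alpha_k\in(0,1)$ is

$$
\begin{aligned}
z_{k+1}&=x_k-\rho^{-1}D_k^{-1}\nabla f(x_k),\\
s_{k+1}&=(1-\alpha_k)s_k+\alpha_k\,\delta(x_k,z_{k+1}),\\
x_{k+1}&=T_{w_{k+1}}(z_{k+1}).
\end{aligned}\tag{4}
$$

Adaptive PnP-ADMM, with dual variable $n_k=z_k-x_k$, is

$$
\begin{aligned}
p_k&=\arg\min_p\ f(p)+\tfrac\rho2\|p-(x_k-n_k)\|_{D_k}^2,\\
z_{k+1}&=p_k+n_k,\\
s_{k+1}&=(1-\alpha)s_k+\alpha\,\delta(p_k,z_{k+1}),\\
x_{k+1}&=T_{w_{k+1}}(z_{k+1}).
\end{aligned}\tag{5}
$$

With zero gain, these are the algorithms of [1].

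## III. Convergence Analysis

We first identify the equilibria of (4) and (5), then state the convergence theorems, and finally show why compensation is needed. Put

$$
\psi_i(z)=\tfrac12\|z\|_{E_i}^2-e_i(z),\qquad \psi_w=\sum_iw_i\psi_i,\qquad g_w(x)=\sup_z\,\langle w,\delta(x,z)\rangle\ \ge 0 .
$$

**Proposition III.1.** *Let $s\in\mathcal S$ and $w=w(s)$.*

*(a) We have $D_w\succeq I$, the function $\psi_w$ is convex, and $D_wT_w(z)\in\partial\psi_w(z)$.*

*(b) If $D_wx\in\partial\psi_w(z)$, then $g_w(x)=\langle w,\delta(x,z)\rangle$, and $x$ minimizes $g_w+\frac12\|\cdot-z\|_{D_w}^2$.*

*(c) In the kernel model, $\lambda_{\min}(\Lambda)I\preceq K_w\preceq D_w$.*

Each denoiser is therefore a proximal map in its own inner product. We call $(x,z)$ an *equilibrium* if

$$
w=w(\delta(x,z)),\qquad D_wx\in\partial\psi_w(z),\qquad -\rho D_w(z-x)\in\partial f(x), \tag{6}
$$

where $\partial f=\{\nabla f\}$ for smooth $f$. The middle condition means $x=T_w(z)$, except that ties in the group model may be resolved by convex combinations.

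**Proposition III.2.** *Let $f$ be smooth or convex. If $(x,z)$ is an equilibrium, then $G(x)=\Phi(\delta(x,z))$ and $x$ is stationary for $F$.*

To specify the gain for ISTA, let $\nu=1$ in the kernel model and $\nu=0$ in the group model. Define

$$
b_{i,k}=E_i(z_{k+1}-x_k)+\nu\big(q_i(z_{k+1})-E_ix_k\big),
$$

$$
M_k=\max_i\ \max\Big\{|\delta_i(x_k,z_{k+1})-s_{k,i}|,\ \|b_{i,k}\|^2_{E_i^\dagger}\Big\}.
$$

These are local quantities, available before the weights are updated.

**Theorem III.3.** *In either model, let $f$ be $\beta$-smooth, coercive and definable, and let $\rho>\beta/(1+\nu)$. Put*

$$
\gamma=\min\{1,\ 1+\nu-\beta/\rho\},\qquad \bar\alpha_k=\frac{\gamma\tau}{2\gamma\tau+10M_k}.
$$

*Run (4) with $\alpha_k=\bar\alpha_k$, or with a sufficiently small positive constant gain. Then:*

*(a) the gains are bounded away from zero;*

*(b) $(x_k,z_k)$ converges to an equilibrium $(x^*,z^*)$, and $s_k\to\delta(x^*,z^*)$;*

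*(c) $x^*$ is stationary for $F$, and $F(x_k)\to F(x^*)$.*

Convexity of $f$ is not needed here. The limiting weights are those of the final reconstruction. The initial guide can only affect which equilibrium is reached.

**Theorem III.4.** *In the kernel model, let $f$ be closed, proper, convex, coercive and definable. For every $\rho>0$ and every initialization, there is $\alpha_*>0$ such that (5) has the following properties for all $\alpha\in(0,\alpha_*]$:*

*(a) $(x_k,z_k)$ converges to an equilibrium $(x^*,z^*)$, with $p_k\to x^*$ and $s_k\to\delta(x^*,z^*)$;*

*(b) $x^*$ is stationary for $F$, and $F(p_k)\to F(x^*)$.*

We next ask whether some other rule for the weights could also admit an objective. At a fixed point of ISTA or ADMM, every image variable at pixel $j$ is determined by $a_j=(x_j,z_j)$. We therefore consider all rules

$$
K_{jl}=\Lambda_{jl}\,\omega(a_j,a_l),
$$

where $\omega:\mathbb R^2\times\mathbb R^2\to(0,\infty)$ is symmetric and $C^\infty$. Let $D$ hold the row sums of $K$, and let $\mathcal M_\Lambda=\{(x,z):Dx=Kz\}$.

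Every point of $\mathcal M_\Lambda$ is a PnP fixed point for some strongly convex quadratic $f$: choose $f$ with $\nabla f(x)=-\rho D(z-x)$. Suppose that one locally Lipschitz regularizer makes all these fixed points stationary. Its derivative along a smooth curve in $\mathcal M_\Lambda$ must then equal $\langle D(z-x),\dot x\rangle$ almost everywhere. This gives the following necessary condition.

**Definition III.5.** The rule $\omega$ is *integrable* if $\oint\langle D(z-x),dx\rangle=0$ for every closed smooth curve in $\mathcal M_\Lambda$ and every symmetric, nonnegative, positive definite $\Lambda$ of any size. The diagonal of $\Lambda$ is not normalized here.

**Theorem III.6.** *The rule $\omega$ is integrable if and only if there is a function $\varphi$ such that*

$$
\omega(a_j,a_l)=\varphi\Big((z_j-z_l)^2-(z_j-x_j)^2-(z_l-x_l)^2\Big).
$$

For example, suppose that an integrable $\omega$ depends only on a guide $\xi=tz+(1-t)x$, with $t$ fixed. Holding $\xi$ fixed and varying a common residual at the two pixels shows that $\varphi$ is constant on $(-\infty,(\xi_j-\xi_l)^2]$. Hence $\omega$ is constant.

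The results have several limitations.

- The objective is generally nonconvex, and we prove stationarity only.
- The bound $\alpha_*$ for ADMM comes from a compactness argument and is not explicit.
- Our $\beta$ is the Euclidean smoothness constant, which can exceed the constant in the $D$-norm used in [1].
- We do not cover NLM that compares patches but averages only their central pixels.
- The group model is not the complete BM3D program. It omits nearest-neighbor selection, input-dependent $c_j$, spatial windowing and the Wiener stage.
- Theorem III.6 concerns pixel-pair rules. It does not classify rules on larger patches.

## IV. Examples

This paper contains no experiments. We check the hypotheses for the two applications in [1].

### A. Superresolution

The loss $\frac12\|Ax-y\|^2$ is not coercive when $A$ has a null space. For any $\varepsilon>0$, the function

$$
f(x)=\tfrac12\|Ax-y\|^2+\tfrac\varepsilon2\operatorname{dist}\big(x,[0,1]^N\big)^2
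$$

agrees with it on valid images. It is convex, coercive, semialgebraic and $(\|A\|^2+\varepsilon)$-smooth, so both convergence theorems apply. For ADMM, one may instead impose $x\in[0,1]^N$ exactly.

### B. Despeckling

Up to a positive factor, the loss is $\sum_j\big(x_j+\exp(y_j-x_j)\big)$. It is convex, coercive and definable, so Theorem III.4 applies without modification.

## V. Conclusion

For the models considered here, the denoiser-induced inner product can move throughout the reconstruction without losing iterate or objective convergence. The weights must account for the denoising residual, and for pixel-pair rules the form of this correction is unique. It remains open whether ADMM admits a practical explicit gain, and whether the classification extends to patches.

## VI. Appendix

Put $R(s)=\Phi(s)-\langle w(s),s\rangle$. Concavity of $\Phi$ gives

$$
\Phi(t)\le\langle w(s),t\rangle+R(s)\quad\text{for all }t,\qquad\text{and hence}\qquad G\le g_{w(s)}+R(s). \tag{7}
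$$

Both convergence proofs use

$$
H(x,z,s)=\rho^{-1}f(x)+\langle w(s),\delta(x,z)\rangle+R(s),\qquad
\nabla_sH=\nabla^2\Phi(s)\big(\delta(x,z)-s\big).
$$

### A. Proof of Proposition III.1

In the group model,

$$
\psi_i(z)=\max_u\ \langle u,Q_iz\rangle-\tfrac12\|u\|^2-\pi(u).
$$

Thus $\psi_i$ is convex and $q_i(z)\in\partial\psi_i(z)$. Each reference patch receives total weight $c_j\ge1$, so $D_w\succeq I$.

In the kernel model, $\psi_{jl}(z)=\langle P_jz,P_lz\rangle/(2m)$. Thus $q_i=\nabla\psi_i$ and $\psi_w(z)=\frac12z^\top K_wz$. Since $e_i\ge0$, we have $K_w\preceq D_w$.

A finite convex combination of compensated scores has the form $s_{jl}=\|v_j-v_l\|^2-t_j-t_l$, for some vectors $v_j$ and numbers $t_j\ge0$. The Gaussian kernel is positive semidefinite, so the matrix $(\exp(-s_{jl}/\tau))$ is positive semidefinite with diagonal at least one.

Let $\lambda=\lambda_{\min}(\Lambda)$. The Schur product theorem, applied with $\Lambda-\lambda I$, gives $(w_{jl})\succeq\lambda I$, where $w_{jl}=0$ off $\mathcal I$. Also $w_{jj}\ge1$. Averaging over patch offsets gives $K_w\succeq\lambda I$ and $D_w\succeq I$. These bounds pass to the closure, which proves (a) and (c).

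For (b), note that

$$
\langle w,\delta(x,z)\rangle=\langle D_wx,z\rangle-\psi_w(z)-\tfrac12\|x\|_{D_w}^2. \tag{8}
$$

This is concave in $z$ and is maximal when $D_wx\in\partial\psi_w(z)$. By definition, $g_w(x')+\frac12\|x'-z\|_{D_w}^2\ge\sum_iw_ie_i(z)$ for every $x'$. We have just shown that equality holds at $x'=x$. ∎

### B. Proof of Proposition III.2

Take $s=\delta(x,z)$. By (7) and Proposition III.1(b),

$$
G(x)\le\langle w,s\rangle+R(s)=\Phi(\delta(x,z))\le G(x).
$$

The smooth function $\Phi(\delta(\cdot,z))$ therefore lies below $G$ and touches it at $x$. Its gradient there is $D_w(z-x)$. The last condition in (6) now gives stationarity. ∎

### C. Proof of Theorem III.3

We need the following standard lemma; the argument follows [21].

**Lemma VI.1.** *Let $J$ be locally Lipschitz and definable, let $(\xi_k)$ be bounded, and let $d_k\ge0$. Suppose that, for constants $c,C>0$, we have $J(\xi_{k+1})\le J(\xi_k)-cd_k^2$, and that $J$ has a Clarke subgradient at $\xi_k$ of norm at most $C(d_k+d_{k-1})$ for $k\ge1$. Then $\sum_kd_k<\infty$.*

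*Proof.* Subtract a constant so that $J(\xi_k)\downarrow0$. If zero is attained, then $d_k=0$ eventually.

Otherwise, we use the nonsmooth Kurdyka–Łojasiewicz inequality [20], [21]. On a bounded set, it provides $\varepsilon>0$ and a concave increasing $C^1$ function $\phi:(0,\varepsilon)\to(0,\infty)$ such that $\phi'(J(\xi))\|v\|\ge1$ whenever $0<J(\xi)<\varepsilon$ and $v$ is a Clarke subgradient at $\xi$. With $\phi_k=\phi(J(\xi_k))$, for large $k$ we obtain

$$
d_k^2\le\frac Cc\,(d_k+d_{k-1})(\phi_k-\phi_{k+1}).
$$

Hence $d_k\le\frac14(d_k+d_{k-1})+\frac Cc(\phi_k-\phi_{k+1})$. Summing proves the claim. ∎

**Step 1: descent.** Put $H_k=H(x_k,z_k,s_k)$ and $\chi_k=\sum_i(w_{k+1,i}-w_{k,i})^2/w_{k+1,i}$. We claim that $0<\alpha_k\le\bar\alpha_k$ implies

$$
H_{k+1}\le H_k-\tfrac\gamma4\|x_{k+1}-x_k\|^2-\tfrac\tau2\chi_k. \tag{9}
$$

Drop the index $k$ and use primes for $k+1$. Put $n=z'-x$, $\Delta=x'-x$ and $\ell=\delta(x,z')-s$. Define

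$$
B=\langle w,\delta(x,z)-\delta(x,z')\rangle,\qquad
\Gamma=\langle w-w',\delta(x,z')\rangle+R(s)-R(s').
$$

We have $\rho^{-1}\nabla f(x)=-Dn$ and

$$
\delta_i(x',z')=\delta_i(x,z')+\langle E_in,\Delta\rangle-\tfrac12\|\Delta\|_{E_i}^2.
$$

Smoothness of $f$ therefore gives

$$
H'-H\le\langle(D'-D)n,\Delta\rangle+\tfrac\beta{2\rho}\|\Delta\|^2-\tfrac12\|\Delta\|_{D'}^2-B-\Gamma. \tag{10}
$$

The first term is the cost of changing the inner product.

Proposition III.1(b) gives $B\ge0$. In the kernel model we can say more. There, (8) and $Dx=Kz$ give $B=\frac12\|z'-z\|_K^2$. Since $0\preceq K\preceq D$,

$$
B\ge\langle Kz'-Dx,\Delta\rangle-\tfrac12\|\Delta\|_D^2,
$$

and

$$
Kz'-Dx=D'\Delta-\sum_i(w_i'-w_i)\big(q_i(z')-E_ix\big).
$$

Substituting in (10) and using $D'\succeq I$, we obtain in both models

$$
H'-H\le\sum_i(w_i'-w_i)\langle b_i,\Delta\rangle-\tfrac12\Big(1+2\nu-\tfrac\beta\rho\Big)\|\Delta\|_{D'}^2+\tfrac\nu2\|\Delta\|_D^2-\Gamma. \tag{11}
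$$

Since $s'=s+\alpha\ell$, we have $|\log(w_i/w_i')|\le2\alpha\|\ell\|_\infty/\tau\le\gamma/5$. Consequently,

$$
w_i\le(1+\gamma/4)\,w_i',\qquad D\preceq(1+\gamma/4)\,D'. \tag{12}
$$

The vector $b_i$ lies in the range of $E_i$, so $|\langle b_i,\Delta\rangle|\le\sqrt M\,\|\Delta\|_{E_i}$. Young's inequality gives

$$
\sum_i(w_i'-w_i)\langle b_i,\Delta\rangle\le\tfrac\gamma8\|\Delta\|_{D'}^2+\tfrac{2M}\gamma\chi. \tag{13}
$$

It remains to bound $\Gamma$. By concavity of $\Phi$,

$$
\Gamma=\langle w,\ell\rangle-(1-\alpha)\langle w',\ell\rangle+\Phi(s)-\Phi(s')\ge(1-\alpha)\langle w-w',\ell\rangle.
$$

Moreover,

$$
\alpha\ell=\tau\log(w/w')+v, \tag{14}
$$

where $v=0$ in the kernel model and $v$ is constant on each list in the group model. In both cases $\langle w-w',v\rangle=0$. Using $(a-b)\log(a/b)\ge(a-b)^2/\max\{a,b\}$ and (12), we get

$$
\Gamma\ge\tfrac45\tau\Big(\frac1\alpha-1\Big)\chi\ge\Big(\frac{4\tau}5+\frac{8M}\gamma\Big)\chi. \tag{15}
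$$

Inserting (12), (13) and (15) in (11) proves (9).

**Step 2: boundedness.** By Proposition III.1(b) and (7),

$$
\rho H_k\ge F(x_k)\ge f(x_k)+\rho\Phi(0). \tag{16}
$$

As long as the gains do not exceed $\bar\alpha_k$, (9) confines $x_k$ to a bounded set determined by $H_0$. Since $D_k\succeq I$, the vectors $z_{k+1}$ are bounded. The scores are bounded because they are convex combinations of $s_0$ and the vectors $\delta(x_t,z_{t+1})$.

Hence $M_k\le\bar M$ for a constant $\bar M$ independent of the gains. By induction, every constant gain up to $\gamma\tau/(2\gamma\tau+10\bar M)$ is permitted, and $\bar\alpha_k$ is at least this number. This proves (a). The weights are also bounded above and away from zero.

**Step 3: convergence.** Let $d_k=\|x_{k+1}-x_k\|+\|w_{k+1}-w_k\|$. By Step 2, (9) gives $H_{k+1}\le H_k-cd_k^2$ for some $c>0$.

The function $H$ is locally Lipschitz and definable. Each $q_i(z')$ is a gradient or a convex subgradient of $\psi_i$, and the weights are positive and smooth. Formally differentiating (8) therefore produces a Fréchet subgradient of $-H$. Its negative is a Clarke subgradient of $H$ at $(x',z',s')$, with components

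$$
\begin{aligned}
x:&\quad \rho^{-1}\big(\nabla f(x')-\nabla f(x)\big)+(D'-D)n-D'\Delta,\\
z:&\quad D'x'-\textstyle\sum_iw_i'q_i(z')=0,\\
s:&\quad \nabla^2\Phi(s')\big((1-\alpha)\ell+\delta(x',z')-\delta(x,z')\big).
\end{aligned}
$$

The first is $O(d_k)$. So is the third, by (14), because $\nabla^2\Phi(s')v=0$ and the gains are bounded below.

Lemma VI.1 gives $\sum_kd_k<\infty$. Thus $x_k$ and $w_k$ converge, and so does $z_k$ by (4). The scores are running averages of a convergent sequence, with gains bounded below, so $s_k\to\delta(x^*,z^*)$. Passing to the limit in $D_kx_k\in\partial\psi_{w_k}(z_k)$ and in (4) gives (6). This proves (b).

By Proposition III.2, $x^*$ is stationary and $\rho H_k\to F(x^*)$. Then (16) and lower semicontinuity of $F$ give $F(x_k)\to F(x^*)$. ∎

### D. Proof of Theorem III.4

Write $D,K,W$ for the matrices at $w(s)$. Define

$$
\mathcal E(z,s)=\min_p\ H(p,z,s)+\|p-Wz\|_D^2 .
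$$

Up to terms independent of $p$, the function being minimized is $\rho^{-1}f(p)+\frac12\|p-(2W-I)z\|_D^2$. Let $p(z,s)$ be its unique minimizer, and put $r(z,s)=p(z,s)-Wz$. Then (5) reads

$$
z'=z+r,\qquad s'=s+\alpha\ell,\qquad \ell=\delta(p,z')-s.
$$

The optimality condition for $p$ is strongly monotone and has smooth coefficients, so $p$ and $r$ are locally Lipschitz. It follows that $\mathcal E$ is $C^1$, and its gradient is obtained by holding $p$ fixed. On bounded sets,

$$
\nabla_z\mathcal E=(D-2K)r,\qquad
\nabla_s\mathcal E=-\tau^{-1}\operatorname{diag}(w)\big(\delta(p,z)-s\big)+O(\|r\|). \tag{17}
$$

For $L>0$, let $\mathcal S_L=\{s\in\mathcal S:\|w(s)\|_\infty\le L\}$. Put

$$
\kappa=2LN/\lambda_{\min}(\Lambda),\qquad V=\mathcal E+\kappa\|r\|_D^2 .
$$

By Proposition III.1(c), for $s\in\mathcal S_{2L}$ the matrix $W$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$ and has spectrum in $[1/\kappa,1]$.

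**Step 1: the image update.** Let $s\in\mathcal S_{2L}$. Using the old $p$ as a competitor and expanding (8), we get

$$
\mathcal E(z',s)-\mathcal E(z,s)\le\big\langle r,\big[(I-W)^2-\tfrac12W\big]r\big\rangle_D.
$$

The map $z\mapsto z+r(z,s)$ equals $\frac12I+\frac12(2\operatorname{prox}-I)\circ(2W-I)$, where $\operatorname{prox}$ is the proximal operator of $f/\rho$ in the $D$-norm. The reflection $2\operatorname{prox}-I$ is nonexpansive in that norm. Hence

$$
\|r(z',s)\|_D^2\le\tfrac12\|r\|_D^2+\tfrac12\|(2W-I)r\|_D^2=\|r\|_D^2-2\langle r,W(I-W)r\rangle_D.
$$

For $t\in[1/\kappa,1]$, we have $(1-t)^2-\frac t2-2\kappa t(1-t)\le-\frac12$. Therefore

$$
V(z',s)\le V(z,s)-\tfrac12\|r\|^2. \tag{18}
$$

**Step 2: choice of $L$.** For $s\in\mathcal S_{2L}$, completing the square in (8) gives

$$
\langle w,\delta(p,z)\rangle=g_w(p)-\tfrac12\langle r,W^{-1}r\rangle_D\ge-\tfrac\kappa2\|r\|_D^2.
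$$

Thus

$$
V(z,s)\ge\rho^{-1}f(p)+R(s)+\|r\|^2. \tag{19}
$$

The function $f$ is bounded below. The entropy $R(s)=\tau\sum_iw_i\big(\log(w_i/\Lambda_i)-1\big)$ is bounded below and superlinear in $\|w\|_\infty$, whereas $V_0=V(z_0,s_0)$ is affine in $L$. We can therefore fix $L$ so large that $s_0\in\mathcal S_L$ and

$$
\|w(s)\|_\infty>L\quad\Longrightarrow\quad\rho^{-1}\inf f+R(s)>V_0.
$$

Let $\mathcal A=\{(z,s):s\in\mathcal S_{2L},\ V(z,s)\le V_0\}$. On $\mathcal A$, (19) shows that $s\in\mathcal S_L$ and that $p$ and $r$ are bounded. Hence $z=K^{-1}D(p-r)$ is bounded too.

Let $\mathcal C\subset\mathcal S$ be the closed convex hull of $s_0$ and all vectors $\delta(p,z+r)$ arising from $\mathcal A$. This set is compact and does not depend on $\alpha$.

**Step 3: the weight update.** Suppose that $(z,s)\in\mathcal A$ and $s\in\mathcal C$. For $\tilde s$ on the segment $[s,s']\subset\mathcal C$, both $r(z',\tilde s)$ and $p(z',\tilde s)-p$ are $O(\|r\|+\alpha\|\ell\|)$. By (17),

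$$
\nabla_s\mathcal E(z',\tilde s)=-\tau^{-1}\operatorname{diag}(w(\tilde s))\,\ell+O(\|r\|+\alpha\|\ell\|).
$$

The weights are bounded below on $\mathcal C$. Along the segment, the term $\kappa\|r(z',\cdot)\|_D^2$ changes by $O\big(\alpha\|\ell\|(\|r\|+\alpha\|\ell\|)\big)$. Integrating gives

$$
V(z',s')-V(z',s)\le-c\alpha\|\ell\|^2+C\alpha\|\ell\|\big(\|r\|+\alpha\|\ell\|\big),
$$

where $c,C>0$ do not depend on $\alpha$ or on the point $(z,s)$. Together with (18) and Young's inequality, this yields, for all sufficiently small $\alpha$,

$$
V(z',s')\le V(z,s)-\tfrac14\|r\|^2-\tfrac{c\alpha}2\|\ell\|^2. \tag{20}
$$

Since $\ell$ is bounded and $s\in\mathcal S_L$, small $\alpha$ also ensures $s'\in\mathcal S_{2L}$. Thus $(z',s')\in\mathcal A$ and $s'\in\mathcal C$. By induction, (20) holds at every iteration.

**Step 4: convergence.** Apply Lemma VI.1 to the definable function $J(z,s,t)=\mathcal E(z,s)+t^2$, with $t_k=\sqrt\kappa\,\|r_k\|_{D_k}$ and $d_k=\|r_k\|+\|\ell_k\|$. Its hypotheses follow from (17) and (20). Hence $z_k$ and $s_k$ converge, and $r_k,\ell_k\to0$. In the limit, $p=x^*=W_{w^*}z^*$ and $s^*=\delta(x^*,z^*)$, so the optimality condition for $p$ gives (6). Proposition III.2 gives stationarity.

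The function $\mathcal E$ and all its terms other than $f(p)$ are continuous, so $f(p_k)\to f(x^*)$. Since $K_{w^*}$ is invertible, (1) and (7) give

$$
G(p_k)\le g_{w_k}(p_k)+R(s_k)\longrightarrow g_{w^*}(x^*)+R(s^*)=G(x^*).
$$

Lower semicontinuity of $G$ completes the proof. ∎

### E. Proof of Theorem III.6

For pixel states $a=(x,z)$ and $\bar a=(\bar x,\bar z)$, put $n=z-x$, $\bar n=\bar z-\bar x$ and $\hat\delta=(z-\bar z)^2-n^2-\bar n^2$. Define a function and a one-form by

$$
h(a,\bar a)=\omega(a,\bar a)(\bar z-x),\qquad
\eta(a,\bar a)=\omega(a,\bar a)(z-\bar z)(dx-d\bar x).
$$

The set $\mathcal M_\Lambda$ is given by $\sum_l\Lambda_{jl}h(a_j,a_l)=0$ for all $j$. On this set, the form in Definition III.5 equals

$$
\theta=\sum_{j<l}\Lambda_{jl}\,\eta(a_j,a_l).
$$

Direct expansion gives

$$
\eta(a,\bar a)-h(a,\bar a)\,dn-h(\bar a,a)\,d\bar n=\tfrac12\,\omega\,d\hat\delta. \tag{21}
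$$

**Sufficiency.** Suppose that $\omega=\varphi(\hat\delta)$. Every level set of $\hat\delta$ contains a regular point, so $\varphi$ is smooth. Summing (21) and using the equations of $\mathcal M_\Lambda$, we get

$$
\theta=\tfrac12\sum_{j<l}\Lambda_{jl}\,\varphi(\hat\delta_{jl})\,d\hat\delta_{jl}-\sum_j\Lambda_{jj}\,\varphi(-2n_j^2)\,n_j\,dn_j.
$$

This form is exact.

**Necessity.** Suppose that $\omega$ is integrable. We build small systems in which one pixel has a freely variable state, and then couple them weakly.

*Step 1: probes.* Fix $a^\circ=(x^\circ,z^\circ)$. Consider a marked pixel with state $a$, a helper pixel with state $a'$, and the positive definite window $\begin{pmatrix}t&1\\1&2/t\end{pmatrix}$. With an external term $\sigma$ at the marked pixel, the equations are

$$
t\,h(a,a)+h(a,a')+\sigma=0,\qquad h(a',a')+\tfrac t2\,h(a',a)=0.
$$

At $t=\sigma=0$ and $a=a^\circ$, they are solved by $a'=(x^\circ,x^\circ)$. The Jacobian in $a'$ is invertible there because $\omega>0$.

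By the implicit function theorem, we can fix a small $t>0$ and obtain a smooth solution $a'(a,\sigma)$, for $a$ in a disc $U$ around $a^\circ$ and for small $\sigma$. Call this system a *probe*. Expand

$$
\eta\big(a,a'(a,\sigma)\big)=\theta_0+\sigma\theta_1+u\,d\sigma+O(\sigma^2)\,da+O(\sigma)\,d\sigma,
$$

where $\theta_0,\theta_1$ are one-forms on $U$ and $u$ is a function on $U$. Associate with the probe the one-form $\mu=\theta_1-du$.

*Step 2: weak coupling.* Join the marked pixels of two probes by a window entry $\varepsilon>0$. The window remains positive definite for small $\varepsilon$. Near any $(a,\bar a)\in U\times\bar U$, setting $\sigma=\varepsilon h(a,\bar a)$ and $\bar\sigma=\varepsilon h(\bar a,a)$ defines a smooth map into $\mathcal M_\Lambda$.

The pullback of $\theta$ is closed for every small $\varepsilon>0$, so its derivative at $\varepsilon=0$ is closed. Up to an exact form, this derivative is $\omega\zeta$, where

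$$
\zeta=(z-\bar z)(dx-d\bar x)+(\bar z-x)\,\mu+(z-\bar x)\,\bar\mu .
$$

Since $\omega>0$, we conclude that

$$
d(\omega\zeta)=0,\qquad\zeta\wedge d\zeta=0. \tag{22}
$$

We may also replace the second probe by a single pixel with diagonal window entry one. Its equation $h(\bar a,\bar a)+\varepsilon h(\bar a,a)=0$ has a smooth solution $\bar x=\bar z+O(\varepsilon)$. The same argument then gives (22) on $U\times\mathbb R$, with $\bar x=\bar z$ and $\bar\mu=0$.

*Step 3: a probe and a single pixel.* In the coordinates $(x,n,y)$ with $y=x-\bar x$, we have $\zeta=(n+y)\,dy-y\mu$. Hence

$$
\zeta\wedge d\zeta=-y\,\big[(n+y)\,d\mu+\mu\wedge dn\big]\wedge dy.
$$

This vanishes for all real $y$, so $d\mu=0$ and $\mu\wedge dn=0$. Thus $\mu=c(n)\,dn$ on $U$, for a smooth function $c$.

*Step 4: two copies of one probe.* Now

$$
\zeta=(y+n-\bar n)\,dy+(\bar n-y)\,c(n)\,dn+(n+y)\,c(\bar n)\,d\bar n.
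$$

At $\bar a=a$,

$$
\zeta\wedge d\zeta=-2n\,c(n)\big(1+c(n)\big)\,dy\wedge dn\wedge d\bar n.
$$

By continuity, either $c\equiv0$ or $c\equiv-1$ on $U$. If $c\equiv0$, then at $\bar a=a$ we have $d(\omega\zeta)=\omega\,(dn-d\bar n)\wedge dy\ne0$, contradicting (22). Hence $\mu=-dn$ for every probe.

*Step 5: two arbitrary probes.* By (21), we now have $\zeta=\frac12d\hat\delta$. Probes exist around every state, so (22) gives $d\omega\wedge d\hat\delta=0$ on all of $\mathbb R^4$. Thus $\omega$ is constant on each connected component of the regular part of a level set of $\hat\delta$.

Negative level sets are connected. Positive level sets have two components, exchanged by $a\leftrightarrow\bar a$, and $\omega$ is symmetric. The same holds for the regular part of the zero level set, which is dense in that level set. Therefore $\omega$ is a function of $\hat\delta$. ∎

## References

[1] P. Nair, R. G. Gavaskar, and K. N. Chaudhury, "Fixed-point and objective convergence of plug-and-play algorithms," *IEEE Trans. Comput. Imaging*, 2021. arXiv:2104.10348.

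[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *Proc. IEEE GlobalSIP*, 2013.

[3] S. Sreehari et al., "Plug-and-play priors for bright field electron tomography and sparse interpolation," *IEEE Trans. Comput. Imaging*, 2016.

[4] A. Buades, B. Coll, and J.-M. Morel, "Non-local means denoising," *Image Processing On Line*, 2011.

[5] K. Dabov, A. Foi, V. Katkovnik, and K. Egiazarian, "Image denoising by sparse 3-D transform-domain collaborative filtering," *IEEE Trans. Image Process.*, 2007.

[6] R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, "On plug-and-play regularization using linear denoisers," *IEEE Trans. Image Process.*, 2021.

[7] A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, "Linear convergence of plug-and-play algorithms with kernel denoisers," arXiv:2505.15318.

[8] "Trainable symmetric stochastic denoisers for convergent image reconstruction," arXiv:2612.45010.

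[9] S. H. Chan, X. Wang, and O. A. Elgendy, "Plug-and-play ADMM for image restoration: Fixed-point convergence and applications," *IEEE Trans. Comput. Imaging*, 2017.

[10] S. Hurault, A. Leclaire, and N. Papadakis, "Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization," *Proc. ICML*, 2022.

[11] H. Pritchard and R. Parhi, "Plug-and-play methods provably converge even with improperly trained denoisers: Convergence by architectural design," arXiv:2609.33087.

[12] P. L. Combettes and B. C. Vũ, "Variable metric forward–backward splitting with applications to monotone inclusions in duality," *Optimization*, 2014.

[13] G. Peyré, S. Bougleux, and L. Cohen, "Non-local regularization of inverse problems," *Inverse Probl. Imaging*, 2011.

[14] P. Arias, G. Facciolo, V. Caselles, and G. Sapiro, "A variational framework for exemplar-based image inpainting," *Int. J. Comput. Vis.*, 2011.

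[15] L. Condat, "A simple trick to speed up and improve the non-local means," research report, 2010.

[16] A. Danielyan, V. Katkovnik, and K. Egiazarian, "BM3D frames and variational image deblurring," *IEEE Trans. Image Process.*, 2012.

[17] M. Hasannasab et al., "Parseval proximal neural networks," *J. Fourier Anal. Appl.*, 2020.

[18] R. Gribonval and M. Nikolova, "A characterization of proximity operators," *J. Math. Imaging Vis.*, 2020.

[19] P. Patrinos, L. Stella, and A. Bemporad, "Douglas–Rachford splitting: Complexity estimates and accelerated variants," *Proc. IEEE CDC*, 2014.

[20] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, 2007.

[21] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality," *Math. Oper. Res.*, 2010.

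[22] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.
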